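# On finite termination of a stopping condition in distributed model predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giselsson and Rantzer proposed a stopping condition, based on adaptive constraint tightening, for distributed model predictive control (DMPC) with dual decomposition. Their main theorem states that the condition is met after finitely many iterations and that the resulting control decreases the optimal value function. This paper gives a short proof of that theorem. If the algorithm never stopped, it would generate a minimizing sequence for the untightened problem, and the stopping test would hold with a strict margin in the limit. No estimate of the distance from the iterates to the untightened optimum is needed. The argument also weakens the hypothesis: the bound on the performance parameter no longer depends on the optimality tolerance.

**Index Terms:** Distributed model predictive control, dual decomposition, constraint tightening, finite termination

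## I. Introduction

Work on DMPC with a truncated optimization algorithm follows two lines. In the first, the problem is designed so that inexact solutions are acceptable. Tightened constraints are combined with suboptimality bounds for dual methods in [2], [3]. In [4] the solver error is handled by techniques from robust MPC, and in [5] a stability constraint is combined with a solver whose iterates stay feasible. In the second line, which is the one studied here, the solver runs until a test certifies the relaxed dynamic programming inequality of [6]. Such tests are given in [7] for nonlinear MPC and in [1], [8] for dual decomposition.

The main difficulty in the second line is to show that the test is ever passed. Giselsson and Rantzer show this in [1, Theorem 1] for a scheme that repeatedly halves the constraint tightening. We know of no other proof of their theorem. They treat feasible and infeasible tightenings in separate lemmas and, in a third lemma, bound the distance from the iterates to the untightened optimum. That bound is carried through an eigenvalue estimate to get feasibility of the shifted control sequence, and through a chain of triangle inequalities to compare the last stage cost with the first.

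The proof given here does without the distance bound and both estimates built on it. They are replaced by the fact that a minimizing sequence on a compact set converges to the unique minimizer. Feasible and infeasible tightenings are handled together, and one monotone quantity bounds the multipliers across all restarts of the solver. The only outside results used are strong duality for quadratic programs and Farkas' lemma.

Several ingredients are retained from [1]: the derivation of the decrease inequality from the test, the scaling that gives a Slater point, the cost estimate for the shifted optimal sequence, and the use of a non-optimal comparison point in the solver's convergence bound. Bounding multipliers by means of a Slater point is classical; see [9, Lemma 1], which is also used in [1].

Section II fixes the setting. Section III states the algorithm, the theorem and its closed-loop consequences. Section IV compares the old and new hypotheses on an example, and Section V concludes. The solver estimate and the main theorem are proved in the Appendix.

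## II. Problem setup and preliminaries

The plant is

$$x_{t+1}=Ax_t+Bu_t,\qquad x_0=\bar x. \tag{1}$$

States and inputs are restricted to bounded polytopes $\mathcal X=\{x\mid C_xx\le d_x\}$ and $\mathcal U=\{u\mid C_uu\le d_u\}$ with $d_x,d_u>0$. The stage cost is $\ell(x,u)=\frac12(x^TQx+u^TRu)$ with $Q,R\succ0$. The subsystem structure assumed in [1] serves to distribute the computations and plays no role below.

For a horizon $N$ and a tightening $\delta\in[0,1]$, let

$$\begin{aligned}V_N^\delta(\bar x)=\min\ &\sum_{\tau=0}^{N-1}\ell(z_\tau,v_\tau)\\ \text{s.t. }&z_\tau\in(1-\delta)\mathcal X,\quad v_\tau\in(1-\delta)\mathcal U,\quad 0\le\tau\le N-1,\\ &z_0=\bar x,\quad z_{\tau+1}=Az_\tau+Bv_\tau,\quad 0\le\tau\le N-2,\end{aligned} \tag{2}$$

with value $\infty$ if the problem is infeasible. In terms of the stacked vector $\mathbf y=(\mathbf z,\mathbf v)$, the problem is to minimize $\frac12\mathbf y^T\mathbf H\mathbf y$ subject to $\mathbf A\mathbf y=\mathbf b\bar x$ and $\mathbf C\mathbf y\le(1-\delta)\mathbf d$, where $\mathbf H\succ0$ and $\mathbf d>0$.

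The dual variable $w=(\lambda,\mu)$ ranges over $W=\{(\lambda,\mu)\mid\mu\ge0\}$. The Lagrangian

$$\mathcal L^\delta(\mathbf y,w)=\tfrac12\mathbf y^T\mathbf H\mathbf y+\lambda^T(\mathbf A\mathbf y-\mathbf b\bar x)+\mu^T(\mathbf C\mathbf y-(1-\delta)\mathbf d) \tag{3}$$

is minimized by $\mathbf y(w)=-\mathbf H^{-1}(\mathbf A^T\lambda+\mathbf C^T\mu)$. The dual function $D^\delta(w)=\mathcal L^\delta(\mathbf y(w),w)$ is a concave quadratic. Its gradient has Lipschitz constant $L=\|[\mathbf A^T,\mathbf C^T]^T\mathbf H^{-1}[\mathbf A^T,\mathbf C^T]\|$.

The solver is the accelerated dual gradient method of [10]:

$$\bar w^k=w^k+\frac{k-1}{k+2}(w^k-w^{k-1}),\qquad w^{k+1}=\Pi_W\Big(\bar w^k+\frac1L\nabla D^\delta(\bar w^k)\Big), \tag{4}$$

where $\Pi_W$ is the Euclidean projection onto $W$. Since $\mathbf y(\cdot)$ is linear, this is the iteration (10)–(13) of [1].

### A. Notation

When $\bar x$ is fixed, $V^\delta$ stands for $V_N^\delta(\bar x)$. If $V^\delta<\infty$, the unique solution of (2) is $\mathbf y^*(\delta)=(\mathbf z^*(\delta),\mathbf v^*(\delta))$, and the argument is omitted for $\delta=0$. The control part of $\mathbf y(w^k)$ is $\mathbf v^k$. We write $\|\mathbf y\|_{\mathbf H}^2=\mathbf y^T\mathbf H\mathbf y$ and $\ell^*(x)=\frac12x^TQx$, so that $\ell^*(x)\le\ell(x,u)$ for all $u$.

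### B. Definitions and assumptions

A control sequence $\mathbf v=(v_0,\dots,v_{N-1})$ drives (1) through states $\xi_0=\bar x,\xi_1,\dots,\xi_N$. Its cost $P_N(\bar x,\mathbf v)$ equals $\sum_{\tau<N}\ell(\xi_\tau,v_\tau)$ if $\xi_\tau\in\mathcal X$ and $v_\tau\in\mathcal U$ for all $\tau<N$, and $\infty$ otherwise. Thus $V_N^0(\bar x)=\min_{\mathbf v}P_N(\bar x,\mathbf v)$.

The shift of $\mathbf v$ is $\mathbf v_s=(v_1,\dots,v_{N-1},0)$. If $P_N(\bar x,\mathbf v)<\infty$ and $\xi_N\in\mathcal X$, then

$$P_N(\xi_1,\mathbf v_s)=P_N(\bar x,\mathbf v)-\ell(\bar x,v_0)+\ell^*(\xi_N). \tag{5}$$

As in [1], let

$$\mathbb X_N^0=\{\bar x\mid V_N^0(\bar x)<\infty\ \text{ and }\ Az_{N-1}^*\in\operatorname{int}(\mathcal X)\}. \tag{6}$$

**Definition 1.** Let $\kappa$ be the least number with $A^TQA\preceq\kappa Q$. Let $\Phi_N$ be the least number with $\ell^*(z_{N-1}^*)\le\Phi_N\,\ell(\bar x,v_0^*)$ for all $\bar x\in\mathbb X_N^0$.

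For $\bar x\in\mathbb X_N^0$ it follows that

$$\ell^*(Az_{N-1}^*)\le\kappa\Phi_N\,\ell(\bar x,v_0^*). \tag{7}$$

Also $v_{N-1}^*=0$, because the last input affects no state in (2).

## III. Stopping condition

### A. Main ideas

The algorithm works in rounds, each with half the tightening of the previous one. We show that a run that never stops would have three properties.

1. Each round ends, because dual values that stay bounded force the duality gap to close.
2. The multipliers $\mu$ stay bounded, so the effect of the tightening on the dual value vanishes.
3. The controls at the ends of the rounds therefore converge to $\mathbf v^*$, where (7) gives the stopping test a strict margin.

The third property contradicts the assumption that the run never stops. The argument uses the following standard duality relations.

**Lemma 1.** For $\delta\in[0,1]$ and $w\in W$,

$$\sup_W D^\delta=V^\delta, \tag{8}$$

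$$D^\delta(w)=D^0(w)+\delta\,\mathbf d^T\mu\le V^0+\delta\,\mathbf d^T\mu. \tag{9}$$

If $V^\delta<\infty$, then also

$$\tfrac12\|\mathbf y(w)-\mathbf y^*(\delta)\|_{\mathbf H}^2\le V^\delta-D^\delta(w). \tag{10}$$

*Proof.* A feasible convex quadratic program with affine constraints has no duality gap [11, Sec. 5.2.3]. If (2) is infeasible, Farkas' lemma gives $w\in W$ with $\mathbf A^T\lambda+\mathbf C^T\mu=0$ and $\lambda^T\mathbf b\bar x+(1-\delta)\mathbf d^T\mu<0$. Then $D^\delta(tw)\to\infty$ as $t\to\infty$. This proves (8), and (9) follows from (3) and (8). The left side of (10) equals $\mathcal L^\delta(\mathbf y^*(\delta),w)-D^\delta(w)$, and $\mathcal L^\delta(\mathbf y^*(\delta),w)\le V^\delta$ by feasibility of $\mathbf y^*(\delta)$. $\square$

### B. The stopping condition

The algorithm of [1] uses a gap test, a multiplier test and a stability test:

$$D^\delta(w^k)\ge P_N(\bar x,\mathbf v^k)-\frac{\epsilon}{l+1}\ell^*(\bar x), \tag{G}$$

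$$\delta\,\mathbf d^T\mu^k\le\epsilon\,\ell^*(\bar x), \tag{M}$$

$$D^\delta(w^k)\ge P_N(A\bar x+Bv_0^k,\mathbf v_s^k)+\alpha\,\ell(\bar x,v_0^k). \tag{S}$$

Its parameters are $\alpha$, $\epsilon$, $\delta_{\rm init}$ and a positive integer $\Delta k$.

**Algorithm 1** ([1]). Given $\bar x$, start from $k=l=0$, $\delta=\delta_{\rm init}$ and $w^0=w^{-1}=0$.

1. If (G) holds or (M) fails, halve $\delta$, increase $l$ by one and reset $k$ to $0$.
2. Perform $\Delta k$ iterations of (4), increasing $k$ by $\Delta k$.
3. If (S) and (M) hold, return $v_0^k$. Otherwise go to line 1.

The returned value is $\nu_N(\bar x)$, and $\operatorname{dom}(\nu_N)$ is the set of $\bar x$ for which the algorithm stops. *Round* $l$ is the part of the run in which $\delta=2^{-l}\delta_{\rm init}$.

The reset of $k$ in [1] can be read as restarting from zero, restarting from the last iterate, or keeping the last two iterates. To cover all three readings, we allow any fixed rule under which the starting point $\bar w^0=\frac12(w^0+w^{-1})$ of a new round is a convex combination of earlier iterates, the initial zero included. In particular, $\bar w^0\in W$.

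The solver enters only through the next lemma. It is a form of the usual estimate for accelerated gradient methods [12], [13]. Appendix A contains a proof, since $D^\delta$ may be unbounded here.

**Lemma 2.** Let (4) be run with fixed $\delta$ and $\bar w^0\in W$. Then $D^\delta(w^k)\ge D^\delta(\bar w^0)$ for all $k\ge1$, and $D^\delta(w^k)\to V^\delta$, whether or not $V^\delta$ is finite.

The main result is proved in Appendix B.

**Theorem 1.** Let $\epsilon>0$, $\delta_{\rm init}\in(0,1]$ and

$$\alpha<1-\kappa\Phi_N. \tag{11}$$

Then $\operatorname{int}(\mathbb X_N^0)\subseteq\operatorname{dom}(\nu_N)$, and every $\bar x\in\operatorname{dom}(\nu_N)$ satisfies

$$V_N^0(\bar x)\ge V_N^0(A\bar x+B\nu_N(\bar x))+(\alpha-\epsilon)\,\ell(\bar x,\nu_N(\bar x)). \tag{12}$$

**Remark 1.** Theorem 1 of [1] has the same conclusions under the hypothesis

$$\alpha\le1-\epsilon-\kappa\big(\sqrt{2\epsilon}+\sqrt{\Phi_N}\big)^2\big(\sqrt{2\epsilon}+1\big)^2. \tag{13}$$

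The right side is at most $1-\epsilon-\kappa\Phi_N$, so (13) implies (11), and that theorem is contained in the one above. Apart from strictness, (11) is the condition that [1, Corollary 1] requires for exact optimization.

### C. Feasibility, stability and performance

The closed-loop results [1, Proposition 1 and Theorem 2] follow by the telescoping argument of [6]. Let $\mathbb X_{\rm rf}$ be the largest subset of $\mathcal X\cap\operatorname{dom}(\nu_N)$ that is invariant under $x\mapsto Ax+B\nu_N(x)$. Let $V_\infty$ be the optimal infinite horizon cost under the constraints $\mathcal X$ and $\mathcal U$.

**Theorem 2.** Under the hypotheses of Theorem 1, $A\bar x+B\nu_N(\bar x)\in\mathcal X$ for all $\bar x\in\operatorname{dom}(\nu_N)$. If also $\alpha>\epsilon$, then the closed-loop trajectory from any $\bar x\in\mathbb X_{\rm rf}$ tends to zero and satisfies

$$(\alpha-\epsilon)\sum_{t=0}^\infty\ell(x_t,\nu_N(x_t))\le V_\infty(\bar x),$$

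and $\mathbb X_{\rm rf}$ is the region of attraction.

*Proof.* At termination the right side of (S) is finite, so $x_1\in\mathcal X$ and $V_N^0(x_1)<\infty$. Summing (12) along the trajectory from $t=1$ shows that the stage costs are summable, so $x_t\to0$. Summing from $t=0$ and using $V_N^0\le V_\infty$ gives the performance bound. Conversely, a closed-loop trajectory that is defined for all $t$ and stays in $\mathcal X$ forms an invariant set, so it lies in $\mathbb X_{\rm rf}$. $\square$

**Remark 2.** Tests (S) and (M) do not check that $v_0^k\in\mathcal U$. This can be enforced by also requiring $P_N(\bar x,\mathbf v^k)<\infty$ in line 3. The proof of Theorem 1 covers that variant unchanged, since the iterate shown to pass (S) and (M) also passes (G).

## IV. Numerical example

The example in [1, Sec. V] has $\kappa=1.22$, $\alpha=0.01$ and $\epsilon=0.005$. With these values (13) admits $\Phi_N$ up to about $0.51$. Condition (11) gives the same guarantees whenever $\Phi_N<0.99/1.22\approx0.81$. We have not computed whether this shortens the horizon for that system.

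## V. Conclusions

Finite termination of the stopping condition in [1] follows from a monotone bound on the multipliers and a passage to the limit. The tolerance $\epsilon$ affects the certified decrease $\alpha-\epsilon$, but it need not enter the condition for termination. The proof applies to any dual method with the two properties in Lemma 2.

## Appendix

### A. Proof for Lemma 2

We add two standard one-step inequalities; compare [12, Lemma 2.3] and [13, Lemma 3.2]. Put $f=-2D^\delta/L$, and let $g$ be its linearization at $\bar w^k$, so that $g\le f\le g+\|\cdot-\bar w^k\|^2$. The point $w^{k+1}$ minimizes this strongly convex upper bound over $W$. Hence

$$f(w^{k+1})-f(r)\le\|\bar w^k-r\|^2-\|w^{k+1}-r\|^2\qquad\text{for all }r\in W.$$

Fix $w\in W$ and set $e_k=f(w^k)-f(w)$, $s_k=w^k-w^{k-1}$ and $p_k=2(w^k-w)+(k-1)s_k$. Taking $r=(kw^k+2w)/(k+2)$ and using convexity of $f$ gives

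$$(k+2)^2e_{k+1}-k(k+2)e_k\le\|p_k\|^2-\|p_{k+1}\|^2,\qquad k\ge0.$$

Taking $r=w^k$ and using $k\big(\frac{k-1}{k+2}\big)^2\le k-1$ gives

$$k(e_{k+1}-e_k)\le(k-1)\|s_k\|^2-k\|s_{k+1}\|^2,\qquad k\ge1.$$

Their sum shows that $k(k+3)e_k+\|p_k\|^2+(k-1)\|s_k\|^2$ is nonincreasing for $k\ge1$. By the first inequality with $k=0$, its value at $k=1$ is at most $\|p_0\|^2=4\|\bar w^0-w\|^2$. Therefore

$$D^\delta(w^k)\ge D^\delta(w)-\frac{2L\|\bar w^0-w\|^2}{k(k+3)},\qquad k\ge1.$$

The choice $w=\bar w^0$ gives the first claim. The second follows from (8), since $w\in W$ is arbitrary. $\square$

### B. Proof for Theorem 1

If the algorithm stops, then (9), (S) and (M) give

$$V^0\ge D^\delta(w^k)-\delta\,\mathbf d^T\mu^k\ge P_N(A\bar x+Bv_0^k,\mathbf v_s^k)+\alpha\,\ell(\bar x,v_0^k)-\epsilon\,\ell^*(\bar x).$$

This implies (12), because $P_N\ge V_N^0$ and $\ell^*\le\ell$.

It remains to prove termination for $\bar x\in\operatorname{int}(\mathbb X_N^0)$. If $\bar x=0$, all iterates are zero and every test holds. So let $\bar x\ne0$, whence $\ell^*(\bar x)>0$, and suppose that the algorithm never stops.

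*Step 1: every round ends.* In an endless round, (M) holds and (G) fails at every tested $k$. At these $k$ we have $D^\delta(w^k)\le V^0+\epsilon\,\ell^*(\bar x)$ by (9). Since $D^\delta(w^k)\to V^\delta$ by Lemma 2, $V^\delta$ is finite, and (10) gives $\mathbf v^k\to\mathbf v^*(\delta)$. As $\delta>0$, the states and inputs in $\mathbf y^*(\delta)$ are interior to $\mathcal X$ and $\mathcal U$. Hence $P_N(\bar x,\mathbf v^k)\to V^\delta$ as well. So (G) holds for all large $k$, a contradiction.

*Step 2: $\mathbf d^T\mu^k$ is bounded over the whole run.* Since $\bar x$ is an interior point, $\bar x/(1-\bar\delta)\in\mathbb X_N^0$ for some $\bar\delta\in(0,1)$. Scaling a feasible trajectory from that point by $1-\bar\delta$ shows that $V^{\bar\delta}<\infty$. By Step 1, $\delta<\bar\delta$ from some round on. For such $\delta$, define the convex function

$$q_\delta(w)=\frac{V^{\bar\delta}-D^\delta(w)}{\bar\delta-\delta}=\mathbf d^T\mu+\frac{V^{\bar\delta}-D^{\bar\delta}(w)}{\bar\delta-\delta},\qquad w\in W.$$

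The two expressions agree by (9), and the last numerator is nonnegative by (8). Thus $q_\delta(w)\ge\mathbf d^T\mu$, and halving $\delta$ does not increase $q_\delta(w)$.

Within a round, Lemma 2 gives $q_\delta(w^k)\le q_\delta(\bar w^0)$ for $k\ge1$, and $\bar w^0$ is a convex combination of earlier iterates. So the maximum of $q_\delta$ over the finitely many iterates generated so far never increases. This bounds $\mathbf d^T\mu^k$.

*Step 3: passage to the limit.* Let $w=(\lambda,\mu)$ be the last iterate of round $l$, with controls $\mathbf v$ and resulting states $\xi_\tau$, and let $l\to\infty$. By Step 2, $\delta\,\mathbf d^T\mu\to0$. So for large $l$, (M) holds, and the round must have ended because (G) holds. With $\eta_l=\epsilon\,\ell^*(\bar x)/(l+1)$, (G) and (9) give

$$P_N(\bar x,\mathbf v)\le D^\delta(w)+\eta_l\le V^0+\delta\,\mathbf d^T\mu+\eta_l\;\longrightarrow\;V^0.$$

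The function $P_N(\bar x,\cdot)$ is continuous on the compact set where it is finite, and it attains its minimum $V^0$ only at $\mathbf v^*$. Hence $\mathbf v\to\mathbf v^*$. Since $v_{N-1}^*=0$, it follows that $\xi_N\to Az_{N-1}^*\in\operatorname{int}(\mathcal X)$, so (5) applies for large $l$. By (G) and (5),

$$D^\delta(w)-P_N(\xi_1,\mathbf v_s)-\alpha\,\ell(\bar x,v_0)\ge(1-\alpha)\,\ell(\bar x,v_0)-\ell^*(\xi_N)-\eta_l.$$

The right side converges to

$$(1-\alpha)\,\ell(\bar x,v_0^*)-\ell^*(Az_{N-1}^*)\ge(1-\alpha-\kappa\Phi_N)\,\ell(\bar x,v_0^*)>0,$$

where (7) and (11) are used. Thus, for large $l$, the last iterate of round $l$ satisfies both (S) and (M). Line 3 of Algorithm 1 examines this iterate before line 1 halves $\delta$, so the algorithm stops there, contrary to assumption. $\square$
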